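# Differentiability of Continuous Viscosity Solutions of Homogeneous Hamilton–Jacobi Equations of Quadratic Type

Claude

*Autonomous unpublished manuscript*

We prove a formula relating the subgradients and supergradients of a continuous function on a Banach space with a $\mathcal C^1$ Lipschitz bump function. It implies that, on a Hilbert space, every continuous viscosity solution of $\|P(x)Du\|-\|Q(x)Du\|=f(x)$ is Fréchet differentiable on a dense set, provided that $P,Q,f$ are locally Lipschitz, $P^*P+Q^*Q$ is invertible and $f$ does not vanish. The associated Hamilton–Jacobi operator is therefore single-valued on continuous functions. For the operator $\|D_xu\|-\|D_yu\|$, both conclusions fail on $c_0\times c_0$. They also fail on $\ell_2\times\ell_2$ after a suitable, arbitrarily small, homogeneous Lipschitz perturbation.

## 1. Introduction

By a theorem of Preiss [1], a Lipschitz function on an Asplund space is differentiable on a dense set. El Haddad and Deville [2, Corollary 2.2] found a substitute for uniformly continuous functions on smooth spaces: near each point, some subgradient is close to some supergradient. They deduced that, for uniformly continuous $u$ and $H$, the equation $H(Du)=f$ determines the continuous function $f$. Their method does not reach functions which are only continuous [2, Remark 2.3], and the sum formula behind it fails for lower semicontinuous functions in infinite dimensions [3].

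We ask whether *the equation itself can replace the regularity assumption in Preiss' theorem*. This is so for coercive Hamiltonians, whose solutions are locally Lipschitz. It is not so for linear ones, since $x+F(y)$ solves $u_x=1$ for every continuous $F$. Our model is the Isaacs equation

$$\|D_xu\|-\|D_yu\|=1, \tag{1.1}$$

which is neither coercive nor convex, and which has nowhere locally Lipschitz solutions.

Section 2 contains our formula. In Section 3 we deduce that, in Hilbert spaces, continuous solutions of (1.1) and of a class of similar equations are differentiable on a dense set. We know of no earlier such statement, even in finite dimensions. Section 4 shows that the result depends on the Euclidean structure. It also gives Lipschitz Hamiltonians on a Hilbert space for which $u+H(Du)=f$ has many bounded continuous solutions.

Differentiability yields single-valuedness of the operator $u\mapsto H(x,Du)$. In finite dimensions, single-valuedness was studied by Evans [4], Frankowska [5], and Newcomb and Su [6]. It holds there for all uniformly continuous Hamiltonians [4], while Tran and Yu [7] have recently disproved it for a smooth Hamiltonian on $\mathbb R^4$. The infinite dimensional theorem of [2] requires $u$ to be locally uniformly continuous. We remove this requirement for our class of Hamiltonians.

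Throughout, $X$ is a Banach space with a $\mathcal C^1$ Lipschitz bump function, $\Omega\subset X$ is open, and differentiability is in the sense of Fréchet. The set $D^-u(x)$ (resp. $D^+u(x)$) consists of the derivatives $\varphi'(x)$ of the $\mathcal C^1$ functions $\varphi$ such that $u-\varphi$ has a local minimum (resp. maximum) at $x$. A continuous $u$ is a *viscosity solution* of $H(x,Du)=f$ if

$$H(x,q)\le f(x)\ \text{ for } q\in D^+u(x),\qquad H(x,p)\ge f(x)\ \text{ for } p\in D^-u(x).$$

We use the following known results.

**Theorem 1.1** (Deville, Godefroy and Zizler [8]). *Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. There are $\mathcal C^1$ functions $g$, with $\|g\|_\infty$ and $\|g'\|_\infty$ arbitrarily small, such that $\Phi+g$ attains its minimum.*

In particular, if $u$ is continuous, each of $D^-u$ and $D^+u$ is nonempty on a dense set.

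**Fact 1.2** (see [9, Chapters II and VIII]). *The space $X$ is Asplund. It carries a Lipschitz function $d$, of class $\mathcal C^1$ off the origin, with $d(0)=0$ and $d\ge\|\cdot\|$. If $u$ is differentiable at $x$, then $u'(x)\in D^-u(x)\cap D^+u(x)$.*

**Theorem 1.3** (Preiss [1]). *Let $\psi$ be Lipschitz on an open ball $B$ of an Asplund space, let $a,b\in B$ and let $c>\psi(b)-\psi(a)$. Then $\psi$ is differentiable at some $z\in B$ with $\langle\psi'(z),b-a\rangle<c$.*

Up to a sign, the next notion is Rockafellar's [10]. We call $u$ *directionally Lipschitz at $x_0$ along* a unit vector $e$ if

$$\liminf_{x\to x_0,\ t\downarrow0,\ v\to e}\frac{u(x+tv)-u(x)}{t}>-\infty .$$

The set of such points $x_0$ is open. The following lemma is essentially the known differentiability of cone-monotone functions [11, Chapter 12]. We include a proof.

**Lemma 1.4.** *A continuous function $u$ which is directionally Lipschitz at $x_0$ has points of differentiability arbitrarily near $x_0$. If $\dim X<\infty$, it is differentiable almost everywhere near $x_0$.*

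**Proof.** After a translation and the addition of an affine function, we may assume that $x_0=0$, $u(0)=0$, and $u(x+tv)\ge u(x)$ for small $x$, small $t>0$ and $\|v-e\|<\delta$.

For small $z$, the continuous function $r\mapsto r-u(z-re)$ increases with slope at least $1$ near $0$. So it has a unique small zero $\psi(z)$, and $\psi(x+u(x)e)=u(x)$ near $0$. If $\|z'-z\|<\delta\tau$ with $\tau$ small, then $u(z'-(\psi(z)+\tau)e)\le\psi(z)$, whence $\psi(z')\le\psi(z)+\tau$. Thus $\psi$ is Lipschitz near $0$.

For small $t>0$, the number $s=t+u(te)$ is positive and $\psi(se)-\psi(0)=s-t<s$. Theorem 1.3 gives arbitrarily small $z$ at which $\zeta=\psi'(z)$ exists and $\langle\zeta,e\rangle\ne1$. Put $x=z-\psi(z)e$ and $\Delta=u(x+h)-u(x)$. Then $\Delta\to0$ as $h\to0$, and

$$\Delta=\psi(z+h+\Delta e)-\psi(z)=\langle\zeta,h\rangle+\Delta\langle\zeta,e\rangle+o(\|h\|+|\Delta|).$$

Hence $u'(x)=\zeta/(1-\langle\zeta,e\rangle)$.

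In finite dimensions, the Lipschitz map $z\mapsto z-\psi(z)e$ covers a neighbourhood of $0$ and has Jacobian $1-\langle\psi'(z),e\rangle$. The last assertion follows from Rademacher's theorem and the area formula. $\square$

## 2. A formula for the subgradients and supergradients of a continuous function

We do not look for a subgradient close to a supergradient. We instead write a given subgradient approximately as an affine combination of a subgradient and a large supergradient whose direction is controlled.

**Theorem 2.1.** *Let $u:\Omega\to\mathbb R$ be continuous, $p_0\in D^-u(x_0)$ and $\|e\|=1$. Assume that $u$ is not directionally Lipschitz at $x_0$ along $e$. Then for each $\varepsilon\in(0,1)$ there exist $x,y\in B(x_0,\varepsilon)$, $p\in D^-u(x)$, $q\in D^+u(y)$ and $\beta>0$ such that:*

1. $\|(1+\beta)p-\beta q-p_0\|\le\varepsilon$;
2. $\langle\beta q,e\rangle\le\varepsilon\|\beta q\|-(1+\beta)/\varepsilon$;
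3. $\|x-y\|\,\|\beta q\|\le\varepsilon$.

The proof doubles the variables as in [2], with a shift in a prescribed direction as in Soner's treatment of state constraints [12]. However, the increment $u(y)-u(x)$ enters only through a nonnegative barrier. Large increments over short distances therefore cannot attract the minimum, and uniform continuity is not needed.

**Proof.** Let $M$ be a Lipschitz constant of $d$. The function $d^2$ is $\mathcal C^1$ and $\|(d^2)'(w)\|\le2M^2\|w\|$. Put $\kappa=1/(8M^2)$ and $R=1+1/\varepsilon$.

By subtracting $d^2(\cdot-x_0)$ from a test function, we find a $\mathcal C^1$ function $\varphi$ and a closed ball $B\subset\Omega\cap B(x_0,\varepsilon)$ centred at $x_0$ such that $\varphi(x_0)=u(x_0)$ and

$$u(x)-\varphi(x)\ge\|x-x_0\|^2,\qquad \|\varphi'(x)-p_0\|\le\varepsilon/2\qquad(x\in B).$$

For $x,y\in B$ and $t>0$ write

$$s=u(y)-u(x)-Rt,\qquad w=\frac{x-y}{t}-e .$$

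Let $\tau>0$. By hypothesis, there is a triple $(x,y,t)$ with $s>0$ and $u(x)-\varphi(x)+Rt+\kappa d^2(w)<\tau$. Choose $\eta>0$ such that $\eta/s<\tau$ at this triple. Define

$$\Phi(x,y,t)=u(x)-\varphi(x)+Rt+\kappa d^2(w)+\frac\eta s$$

if $x,y\in B$, $t>0$ and $s>0$, and $\Phi=+\infty$ otherwise. Then $0\le\inf\Phi<2\tau$.

The function $\Phi$ is lower semicontinuous. Indeed, along a convergent sequence on which $\Phi$ is bounded, $w$ is bounded and $s$ stays away from $0$. The limit of $t$ is not $0$, since otherwise $x$ and $y$ would have the same limit and $s$ would tend to $0$. So the limit lies in the domain of $\Phi$, on which $\Phi$ is continuous.

Apply Theorem 1.1 on $X\times X\times\mathbb R$, which also has a $\mathcal C^1$ Lipschitz bump function. We get $g$, with $|g|<\tau$ and partial derivatives of norm less than $\varepsilon/4$, such that $\Phi+g$ has a minimum at some $(x,y,t)$. At this point $\Phi<4\tau$. If $\tau$ was chosen small enough, it follows that $\|w\|<\varepsilon$, $t<1$, and $x,y$ are interior to $B$. Set

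$$\beta=\eta/s^2,\qquad \zeta=\frac\kappa t\,(d^2)'(w).$$

As a function of $x$ alone, $\Phi+g$ is the sum of a $\mathcal C^1$ function and of $G(u(x))$, where $G$ is $\mathcal C^1$ with derivative $1+\beta>0$ at the relevant value. Inverting $G$ locally gives a $\mathcal C^1$ function touching $u$ from below at $x$. The same argument applies to $y$, where the derivative is $-\beta<0$ and the contact is from above. We obtain $p\in D^-u(x)$ and $q\in D^+u(y)$ with

$$(1+\beta)p=\varphi'(x)-\zeta-g_x,\qquad \beta q=-\zeta+g_y .$$

This gives (1). Differentiation in $t$ gives $(1+\beta)R-\langle\zeta,e+w\rangle+g_t=0$. Hence

$$\langle\beta q,e+w\rangle\le-(1+\beta)R+1\le-(1+\beta)/\varepsilon,$$

and (2) follows. Finally, $\|x-y\|\le2t$ and $\|\beta q\|\le\varepsilon/(4t)+\varepsilon/4$, which gives (3). $\square$

## 3. Application to Hamilton–Jacobi equations of quadratic type

**Definition 3.1.** A function $H:\Omega\times X^*\to\mathbb R$ is *of quadratic type* if it is positively homogeneous of degree one in $p$ and

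$$H(x,p)\,N(x,p)=\langle p,S(x)p\rangle,$$

where:

- $S(x):X^*\to X$ is a bounded symmetric linear operator, norm continuous in $x$;
- each point of $\Omega$ has a neighbourhood on which, for some $L>0$,

$$|H(x,p)-H(y,q)|\le L\big(\|p-q\|+\|x-y\|\,\|q\|\big),$$
$$|N(x,p)-N(x,q)|\le L\|p-q\|,\qquad N(x,p)\ge\|p\|/L .$$

The main example, on a Hilbert space, is

$$H(x,p)=\|P(x)p\|-\|Q(x)p\|,$$

where the bounded operators $P(x),Q(x)$ are locally Lipschitz in $x$ and $P^*P+Q^*Q$ is invertible. One takes $S=P^*P-Q^*Q$ and $N=\|Pp\|+\|Qp\|$. This is the Hamiltonian of a differential game whose control sets are centred ellipsoids.

**Theorem 3.2.** *Let $H$ be of quadratic type, let $f$ be locally Lipschitz, and let $u$ be a continuous viscosity solution of $H(x,Du)=f$ on $\Omega$. Then:*

1. *$u$ is directionally Lipschitz at every point where $f>0$ and $D^-u\neq\emptyset$, and at every point where $f<0$ and $D^+u\ne\emptyset$;*
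2. *$u$ is differentiable, with $H(x,u'(x))=f(x)$, on a dense subset of $\{f\ne0\}$;*
3. *if $\dim X<\infty$, $u$ is differentiable almost everywhere on a dense open subset of $\{f\neq0\}$.*

**Proof.** Assertions (2) and (3) follow from (1), Theorem 1.1, Lemma 1.4 and Fact 1.2.

Assertion (1) is local. Where $f>0$, replace $H$ by $H/f$. Where $f<0$, replace $u$ by $-u$ and $H$ by $H(x,-p)/f(x)$. The new Hamiltonians are of quadratic type, so we may assume $f=1$.

Let $p_0\in D^-u(x_0)$. Since $H(x_0,p_0)\ge1$, we have $S(x_0)p_0\ne0$. We claim that $u$ is directionally Lipschitz at $x_0$ along

$$e=S(x_0)p_0/\|S(x_0)p_0\|.$$

Suppose not. Apply Theorem 2.1 with a small $\varepsilon$, and put $\xi=\beta q$. Condition (2) of that theorem gives

$$\langle\xi,e\rangle\le\varepsilon\|\xi\|,\qquad 1+\beta\le2\varepsilon\|\xi\|. \tag{3.1}$$

The viscosity inequalities, homogeneity, and conditions (1) and (3) give

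$$H(x,\xi+p_0)\ge H(x,(1+\beta)p)-L\varepsilon\ge1+\beta-L\varepsilon,$$
$$H(x,\xi)\le H(y,\xi)+L\varepsilon\le\beta+L\varepsilon .$$

Multiply these inequalities by $N(x,\xi+p_0)$ and $N(x,\xi)$ respectively, and subtract. Since $N(x,\xi+p_0)\ge N(x,\xi)-L\|p_0\|$, we get

$$2\langle\xi,S(x)p_0\rangle+\langle p_0,S(x)p_0\rangle\ \ge\ (1-2L\varepsilon)N(x,\xi)-(1+\beta)L\|p_0\| .$$

Divide by $\|\xi\|$ and let $\varepsilon\to0$. By (3.1) and the continuity of $S$, the left side has upper limit at most $0$, while the right side has lower limit at least $1/L$. This contradiction proves the claim. $\square$

**Corollary 3.3.** *Let $H$ be of quadratic type and let $u,f,g$ be continuous on $\Omega$. If $H(x,Du)=f$ and $H(x,Du)=g$ in the viscosity sense, then $f=g$.*

**Proof.** Otherwise we may assume that $f<c<g$ on some ball, for a constant $c\ne0$. On this ball $u$ solves $H(x,Du)=c$, so it is differentiable at some point $x$. Fact 1.2 gives $f(x)=H(x,u'(x))=g(x)$, a contradiction. $\square$

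**Remark 3.4.** For every continuous $F$, the function $F(x+y)$ solves $|u_x|-|u_y|=0$ on $\mathbb R^2$. So the restriction to $\{f\ne0\}$ in Theorem 3.2 is necessary. If $F$ is also nondecreasing, then $x+F(x+y)$ solves $|u_x|-|u_y|=1$, because all its subgradients and supergradients have the form $(1+a,a)$ with $a\ge0$. So a solution of (1.1) need not be Lipschitz on any open set.

## 4. The role of the Euclidean structure

We call a continuous function $u$ *indeterminate for* $H:X^*\to\mathbb R$ if $H\ge1$ on all subgradients of $u$ and $H\le-1$ on all its supergradients. Such a function is nowhere differentiable, and it solves $H(Du)=f$ for every $f$ with values in $[-1,1]$.

**Proposition 4.1.** *On $c_0\times c_0$ there is a function indeterminate for $H(p,q)=\|p\|_1-\|q\|_1$.*

**Theorem 4.2.** *There is a positively homogeneous Lipschitz function $G$ on $\ell_2$ such that, for every $\varepsilon>0$, some function on $\ell_2\times\ell_2$ is indeterminate for*

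$$H(p,q)=\|p\|-\|q\|+\varepsilon G(p).$$

**Corollary 4.3.** *For each of these Hamiltonians, there is a bounded continuous $f$ such that $w+H(Dw)=f$ has a continuum of bounded continuous viscosity solutions.*

This should be compared with the uniqueness result [2, Proposition 3.2], where the data and the solutions are uniformly continuous.

**Proof of Corollary 4.3.** Let $u$ be indeterminate, $f=\arctan u$, and $w_a=\arctan(u+a)$ for $|a|\le1/2$. By homogeneity, $w_a$ solves $H(Dw_a)=h$ whenever $|h|\le\arctan'(u+a)$. The function $\log\arctan'$ is $1$-Lipschitz, so $|f-w_a|\le|a|e^{|a|}\arctan'(u+a)$. We may therefore take $h=f-w_a$. $\square$

**Proof of Proposition 4.1.** Identify $c_0\times c_0$ with $c_0$ by means of the odd and even coordinates. Put

$$\rho_k(x)=\sup_{j\ge k}x_j,\qquad u=\sum_{k\ge1}(-1)^k(\rho_k-\rho_{k+1}).$$

The $\rho_k$ are $1$-Lipschitz, decrease to $0$ and bound the remainders of the series, so $u$ is continuous. Moreover $u(x)=\int_0^{\rho_1(x)}(-1)^{k(\ell)}d\ell$, where $k(\ell)$ is the last index with $x_k>\ell$. Thus $u$ is nondecreasing in the even coordinates and nonincreasing in the odd ones. Hence $H(\xi)=-\sum_j\xi_j$ for every subgradient or supergradient $\xi$.

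Let $s_n$ be the sum of the first $n$ unit vectors, and suppose $\delta_n=\sup_{j\ge n}|x_j|<t/2$. At $x+ts_n$, the last index above the level $\ell$ is $n$ if $\delta_n<\ell<t-\delta_n$. For $\ell>t+\delta_n$, the indices above $\ell$ are those above $\ell-t$ at $x$. Therefore

$$u(x+ts_n)=u(x)+(-1)^nt+O(\delta_n).$$

Let $n\to\infty$ through odd or even values, and then $t\to0$. We find $\sum_j\xi_j\le-1$ for subgradients and $\sum_j\xi_j\ge1$ for supergradients. $\square$

The rest of the section is devoted to Theorem 4.2.

**The construction.** Let $E$ be the Hilbert space of square summable families $z=(y,b)$. Here $y=(y_k)_{k\ge1}$ with $y_k\in\mathbb R^2$, and $b=(b^\sigma_{n,I})$ is indexed by signs $\sigma=\pm$, integers $n\in\mathbb Z$ and nonempty finite intervals $I$ of positive integers.

Let $\omega_1,\omega_2,\omega_3$ be unit vectors of $\mathbb R^2$ with sum $0$. Set

$$\theta_k=2^{k+1}\max_i\langle\omega_i,y_k\rangle,\qquad K_0=\infty,\quad K_k=\min_{j\le k}\theta_j,\qquad J_k=(K_k,K_{k-1}].$$

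Note that $\|y_k\|\le2^{-k}\theta_k$. The intervals $J_k$ are disjoint and may be empty. Give them the signs $\sigma_1=0$ and $\sigma_k=(-1)^k$ for $k\ge2$. Let $T^\sigma$ be the union of the $J_k$ of sign $\sigma$, and $T_I^\sigma$ the union of those among them with $k\in I$.

Put

$$r_n=2^{-8}\min(8^n,1),\qquad A_n=2^{-8}\min(4^n,1),\qquad W_n=(2^{n-1},3\cdot2^{n-1}].$$

Let $\psi_n$ equal $4$ on $(0,2^{n+1}]$, equal $4-i$ on $(2^{n+i},2^{n+i+1}]$ for $i=1,2,3$, and vanish beyond $2^{n+4}$. Writing $|T|$ for Lebesgue measure, define

$$\gamma^\sigma_{n,I}=\min\big(|b^\sigma_{n,I}|/r_n,\,1\big),\qquad m_k=\sup_{n\in\mathbb Z,\ I\ni k}\gamma^{\sigma_k}_{n,I}\,\psi_n\quad(k\ge2),$$

$$\pi^\sigma_{n,I}=\max\big(0,\ 7-8\cdot2^{-n}|T_I^\sigma\cap W_n|,\ 4\cdot2^{-n}K_{\min I}-6\big),\qquad \alpha_n^\sigma=A_n\sup_I\big(\gamma^\sigma_{n,I}-\pi^\sigma_{n,I}\big)^+,$$

$$U(z)=\sum_{k\ge2}\sigma_k\int_{J_k}m_k(\ell)\,d\ell+\sum_{n\in\mathbb Z}(\alpha_n^+-\alpha_n^-). \tag{4.1}$$

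The first sum will force the low intervals $J_k$ to be positive at a point of superdifferentiability, and negative at a point of subdifferentiability. The second will produce a large partial derivative at the first level where a weight $m_k$ may drop.

Each $m_k$ takes values in $[0,4]$, is nonincreasing, is constant on the intervals $(2^n,2^{n+1}]$, and has jumps at most $1$. Since $b$ is square summable, $m_k\to0$ pointwise. Increasing any $|b^+_{n,I}|$ does not decrease $U$.

The integrals in (4.1) are taken within $(0,K_1]$, and $\alpha_n^\sigma=0$ if $2^{n-1}\ge K_1$. So $U$ is finite. Changing $b$ by at most $\eta$ changes $m_k(\ell)$ by at most $4\eta/r_n$ for $\ell>2^{n+3}$, and changes $\alpha_n^\sigma$ by at most $A_n\min(1,\eta/r_n)$. Thus the functions $U(y,\cdot)$ are equicontinuous for bounded $y$. Since $U(\cdot,b)$ is continuous for finitely supported $b$, the function $U$ is continuous.

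**Claim 1.** *If $0<\ell\le1$ and $\theta_k(z)\ge\ell$ for all $k$, there is $h$ with $\|h\|\le\ell^2$ and $U(z+h)\ge U(z)+4\ell-\ell^2$.*

Take a large even $k$ and replace $y_k$ by $0$. The changes in $z$ and in $U$ tend to $0$ as $k\to\infty$, and now $J_k\supset(0,\ell]$. Choose $n$ with $2^n<\ell\le2^{n+1}$, and raise $|b^+_{n,\{k\}}|$ to $r_n\le2^{-8}\ell^3$. This makes $m_k=4$ on $(0,\ell]$, whereas previously $\int_0^\ell m_k$ tended to $0$ with $k$. The claim follows.

In the next three claims we fix $q\in D^+U(z)$.

**Claim 2.** *We have $|(0,\ell]\setminus T^+|=o(\ell)$ as $\ell\to0$. In particular $K_k\to0$.*

For $i=1,2,3$, let $h^i$ be the increment which replaces $y_k$ by $-2^{-k}\ell\omega_i$ whenever $\theta_k<\ell$. Then $\|h^i\|\le2\ell$. The mean of the three $h^i$ has norm at most $\sum_{\theta_k<\ell}2^{-k}\theta_k$, which is $o(\ell)$ by dominated convergence. So one of them satisfies $\langle q,h^i\rangle\le o(\ell)$.

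This increment replaces $\theta_k$ by $\max(\theta_k,\ell)$, and $J_k$ by $J_k\setminus(0,\ell]$. The first sum in (4.1) decreases by at most $4|T^+\cap(0,\ell]|$. The $\alpha_n^\sigma$ with $2^{n-1}\ge\ell$ are unchanged, and the others contribute $O(\ell^2)$. Applying Claim 1 at $z+h^i$ and using $q\in D^+U(z)$, we get $4\ell-4|T^+\cap(0,\ell]|\le o(\ell)$, as claimed.

Call $n$ *good* if $\gamma^+_{n,I}=1$ and $\pi^+_{n,I}\le1$ for some $I$. The interval $\bigcup_{k\in I}J_k$ then covers at least three quarters of $W_n$, so it contains $(\frac342^n,2^n]$. Hence

$$n\text{ good},\ \ \sigma_k=1,\ \ J_k\cap(\tfrac342^n,2^n]\ne\emptyset\quad\Longrightarrow\quad m_k=4\text{ on }(0,2^{n+1}]. \tag{4.2}$$

**Claim 3.** *If $n$ is not good and $|T^+\cap W_n|\ge\frac782^n$, there is $I$ with $K_{\min I}<2^{n+1}$ and $|q^+_{n,I}|\ge\max(2^{-n},1)$.*

Let $3\cdot2^{n-1}\in J_i$ and $2^{n-1}\in J_j$. Then $\pi^+_{n,[i,j]}=0$, so $\sup_I(\gamma^+_{n,I}-\pi^+_{n,I})\ge0$. This supremum is attained: at $[i,j]$ if it is zero, and by square summability otherwise. At a maximizing $I$ we have $\pi^+_{n,I}\le1$. Hence $K_{\min I}<2^{n+1}$, and $\gamma^+_{n,I}<1$ because $n$ is not good. Increasing $|b^+_{n,I}|$ by a small $t$ therefore increases $U$ by at least $tA_n/r_n=t\max(2^{-n},1)$. This proves the claim.

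By Claims 2 and 3, all sufficiently negative $n$ are good. Large $n$ are not good, since $T^+\subset(0,K_1]$. Let $n(z)$ be the least integer which is not good, and let $k(z)$ be the least $k$ with $K_k<2^{n(z)+1}$.

**Claim 4.** *Let $j\ge k(z)$. Let $v\in E$ be supported on the coordinates $y_k$, $k\ge j$, and satisfy $\theta_k(z+tv)=\theta_k(z)+t$ for $k\ge j$ and $t\ge0$. Then $\langle q,v\rangle\ge-3/2$. If moreover $J_j\ne\emptyset$ and $\sigma_j\ne1$, then $\langle q,v\rangle\ge5/2$.*

If all $J_k$ with $k\ge j$ are empty, then $U(z+tv)=U(z)$ and $\langle q,v\rangle\ge0$. Otherwise let $i\ge j$ be the first index with $J_i\neq\emptyset$. Take $t\in(0,1)$ so small that $K_i+t<\min(K_{i-1},2^{n(z)+1})$. We move $z$ in three steps.

First choose $\nu$ with $2^\nu<5t\le2^{\nu+1}$ and $N$ with $K_N\le t^2$. Raise $|b^+_{\nu,[1,N]}|$ to $r_\nu=O(t^3)$ if it is smaller. This does not decrease $U$, and good integers remain good. Now $m_k=4$ on $(0,5t]$ for all $k\le N$ with $\sigma_k=1$.

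Next add $tv$. The interval $J_i$ loses $(K_i,K_i+t]$, the $J_k$ with $k>i$ are translated by $t$, and the others are unchanged. The shortening of $J_i$ lowers $U$ by at most $4t$, and does not lower it if $\sigma_i\ne1$. A level $\ell\in J_k$ with $k>i$ causes the loss $\sigma_k(m_k(\ell)-m_k(\ell+t))$, which is nonpositive if $\sigma_k=-1$. For $\sigma_k=1$ there are three cases.

- The indices $k>N$ lose at most $4t^2$ in total.
- If $k\le N$ and $\ell\le4t$, there is no loss.
- If $k\le N$ and $\ell>4t$, a loss requires $\ell\le2^n<\ell+t$ for some $n$, necessarily unique. Then $\ell>\frac342^n$ and $n\le n(z)$. By (4.2), only $n=n(z)$ can cause a loss, and these levels lose at most $t$ in total.

In this step each $|T_I^\sigma\cap W_n|$ changes by at most $2t$, and each $K_k$ by at most $t$. So the second sum in (4.1) changes by at most $32t\sum_n2^{-n}A_n<t/2$.

Finally, all $\theta_k$ are now at least $t$, and Claim 1 gains $4t-t^2$. The total displacement is $tv+O(t^2)$. The total gain is at least $-\frac32t-O(t^2)$, and at least $\frac52t-O(t^2)$ if $\sigma_i\ne1$. This proves the claim.

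These arguments apply equally to $-U$, with the two signs exchanged. For $p\in D^-U(z')$, we define $n(z')$ and $k(z')$ in this way.

**Claim 5.** *For all $q\in D^+U(z)$ and $p\in D^-U(z')$, there are $v\in E$ and $c\in[-2,2]$ such that*

$$\|v\|\le1,\qquad\langle p,v\rangle\le c-\tfrac12,\qquad\langle q,v\rangle\ge c+\tfrac12 .$$

By symmetry, assume $k(z)\ge k(z')$. For each $k$, choose an index attaining the maximum which defines $\theta_k(z)$, and one for $\theta_k(z')$. Let $i(k)$ differ from both. Adding $-2^{-k}t\,\omega_{i(k)}$ to $y_k$ raises $\theta_k$ by exactly $t$ at both points. For $j\ge k(z)$, let $v^j$ have the components $-2^{-k}\omega_{i(k)}$ for $k\ge j$, and no others. Then $\|v^j\|\le1$, and Claim 4 gives $\langle q,v^j\rangle\ge-3/2$ and $\langle p,v^j\rangle\le3/2$.

If $J_j(z)\ne\emptyset$ and $\sigma_j\ne1$ for some $j\ge k(z)$, take $v=v^j$ and $c=2$. If $J_j(z')\ne\emptyset$ and $\sigma_j\ne-1$ for some $j\ge k(z)$, take $v=v^j$ and $c=-2$.

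In the remaining case, $(0,2^{n+1}]\subset T^+(z)$ for $n=n(z)$. Claim 3 gives $I$ with $\min I\ge k(z)$ and $|q^+_{n,I}|\ge1$. But $T_I^+(z')=\emptyset$, so $U$ is constant on the line through $z'$ in the direction of the coordinate $b^+_{n,I}$. Thus $p^+_{n,I}=0$. Take for $v$ this coordinate vector or its opposite, and $c=1/2$. The claim is proved.

**Proof of Theorem 4.2.** Identify $\ell_2$ with $E\times\mathbb R$, and put $u(z,s)=U(z)+s$. Its subgradients and supergradients are the pairs $(p,1)$ and $(q,1)$, where $p$ and $q$ are those of $U$. For each $p$ and $q$, let $w_{p,q}=2(-v,c)$ with $v,c$ given by Claim 5. Then

$$\|w_{p,q}\|\le5,\qquad\langle(p,1),w_{p,q}\rangle\ge1,\qquad\langle(q,1),w_{p,q}\rangle\le-1 .$$

The function

$$G(\xi)=\sup_p\inf_q\,\langle\xi,w_{p,q}\rangle$$

is positively homogeneous and $5$-Lipschitz, and $u$ is indeterminate for $G$. Every subgradient (resp. supergradient) of $(x,x')\mapsto u(x+x')/\varepsilon$ has the form $(\xi,\xi)/\varepsilon$, where $\xi$ is a subgradient (resp. supergradient) of $u$. Since $H(\xi/\varepsilon,\xi/\varepsilon)=G(\xi)$, this function is indeterminate for $H$. $\square$

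**Remark 4.4.** We do not know whether bounded continuous solutions of $u+\|D_xu\|-\|D_yu\|=f$ on $\ell_2\times\ell_2$ are unique for every bounded continuous $f$. Nor do we know whether Theorem 3.2 holds for (1.1) on $\ell_r\times\ell_r$ with $1<r<\infty$ and $r\ne2$.
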